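# On the Effective Dimension of Nonstationary Convex Optimization under $L_{p,q}$ Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax dynamic regret of convex Lipschitz losses in $\mathbb R^d$ with noisy gradient feedback and $L_{p,q}$ variation at most $V$. Chen, Wang and Wang proved the upper bound $TV^{p/(3p+d)}$ and left open whether it is optimal for finite $p$. We show that it is never optimal, and we determine by how much. Write the optimal exponent as $p/(3p+d-\gamma^\star)$. For all $d$ and $p$, up to absolute constants,
$$\gamma^\star\asymp\Big(1+\frac dp\Big)\log\Big(1+\frac{dp^2}{(d+p)^2}\Big).$$
We also find the exact leading constant whenever the argument of the logarithm diverges. In particular, $\gamma^\star\sim\log_{3/2}d$ for $1\ll d\ll p$. In that regime, the best policy saves only logarithmically many dimensions over restarted gradient descent.

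## 1 Introduction

Consider a learner who faces convex losses $f_1,\dots,f_T$ on a convex body $\mathcal X\subset\mathbb R^d$. In round $t$ it plays $x_t$ and observes a noisy gradient of $f_t$ at $x_t$. Its goal is to control the dynamic regret
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(f_t(x_t)-\min_{\mathcal X}f_t\Big).\tag{Reg}$$

If consecutive losses differ by $V$ on average in the supremum norm, the minimax regret is of order $TV^{1/3}$ [2]. That norm charges a local change as much as a global one. Chen, Wang and Wang [4] therefore measured changes in $L_p(\mathcal X)$, motivated by pricing problems in which demand shifts over a narrow range of prices. They found the minimax rate for smooth, strongly convex losses. For general convex losses, they proved the upper bound $TV^{p/(3p+d)}$, which matches a known lower bound only as $p\to\infty$. This leaves the following question.

> *How much of the dimension in the exponent $p/(3p+d)$ is unavoidable for convex losses?*

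**Our contributions.** Write the optimal exponent as $p/(3p+d-\gamma^\star)$. The results of [2, 4] give $0\le\gamma^\star\le\min\{d,p+d/2\}$.

1. **A better policy for every $d$ and finite $p$.** Spatial averages of the loss change much more slowly than its point values. Our policy stores such averages and measures only the local deviations from them.
2. **A matching lower bound.** We hide many signs in one convex function and move the minimizer past them. The learner pays for each sign separately, while the adversary renews them all at once.
3. **The size of the saving.** The two bounds determine $\gamma^\star$ up to an absolute factor for all $(d,p)$, and up to a factor $1+o(1)$ throughout the range $1\ll d\ll p^2$.

### 1.1 Related Work

#### 1.1.1 Variation Budgets

Besbes, Gur and Zeevi [2] introduced the restarting scheme and the blockwise lower bound for supremum-norm budgets. The closest work to ours is [4],which introduced the $L_{p,q}$ measure and analyzed restarts through lemmas that turn $L_p$ closeness into closeness of optimal values. Our Lemma D.1(i) is of that kind. Recent work treats bandit feedback [9] and stationarity measures for nonconvex losses [5].

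#### 1.1.2 Localized Lower Bounds

Local perturbations of a quadratic give the strongly convex lower bounds of [4]. Sahu, Hogan and Wells [11] perturb a quadratic by a signed linear function times a plateau bump, and charge the KL divergence to the time spent where the gradients differ. Our hidden signs use that form and that accounting. As in Shamir [12], we arrange that informative queries have large regret. The additional ingredient here is a hierarchy of many bumps along a moving valley.

#### 1.1.3 Optimization with Inexact Values

Our search routine follows the geometric approach to noisy zeroth-order optimization in [1, 10]. Stored averages are denoised by recursive least squares, analyzed as in Lai and Wei [8]. Their locations come from a random $\varepsilon$-net [6], used in the manner of min-wise hashing [3].

## 2 Preliminaries

### 2.1 Notations

We write $B(y,r)$ for a Euclidean ball and $B(r)=B(0,r)$. The covering number $\mathcal N(A,r)$ is the least number of radius-$r$ balls covering $A$. The symbols $\lesssim$ and $O$ hide constants depending on $d$, $p$, $\mathcal X$ and the noise level. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide powers of $\log(1/V)$. An *absolute* constant depends on nothing. Throughout,
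$$\beta=1+\frac dp,\qquad D=\frac d{\beta^2}=\frac{dp^2}{(d+p)^2},\qquad b=\lfloor\beta\rfloor,\qquad\alpha=\beta-b .$$
Let $\theta\in(1,3/2]$ be the unique solution of
$$\theta^{b}\big(1+\alpha(\theta-1)\big)=\tfrac32.\tag{2.1}$$
Then $\theta^b\le3/2\le\theta^{b+1}$, so $\beta\le1/\ln\theta\le5\beta$. For integer $\beta$, we have $\log_\theta D=\beta\log_{3/2}D$.

### 2.2 Problem setup

Fix $1\le p<\infty$ and $1\le q\le\infty$.

**Assumption 2.1 (Losses).** The losses are convex, 1-Lipschitz and fixed in advance. They satisfy
$$\Big(\frac1T\sum_{t<T}\|f_{t+1}-f_t\|_{L_p(\mathcal X)}^q\Big)^{1/q}\le V,$$
with a maximum over $t$ when $q=\infty$.

**Assumption 2.2 (Feedback).** The learner observes $g_t=\nabla f_t(x_t)+\xi_t$, where $\nabla f_t(x_t)$ is a subgradient of norm at most one and the $\xi_t$ are independent $N(0,\sigma^2I)$ with $\sigma>0$.

The upper bounds need only conditionally centered sub-Gaussian noise. Let $\mathfrak M(T,V)$ be the minimax value of (Reg) over randomized policies that know the parameters. Call $\gamma\in[0,3p+d)$ *achievable* if, for some constant $C$,
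$$\mathfrak M(T,V)\le\widetilde O\big(TV^{p/(3p+d-\gamma)}\big)\qquad\text{whenever }V\le1/C\text{ and }T\ge V^{-C}.$$
Let $\gamma^\star(d,p)$ be the supremum of the achievable values.

## 3 Theoretical Results

### 3.1 Regret upper bounds

The proof of the first theorem is in Appendix B.

**Theorem 3.1 (Achievable savings).** For every $d$ and $p$, the value $\gamma=\beta\min\{1/3,D/20\}$ is achievable. Moreover, there are absolute constants $C,D_0$ such that $\gamma=\log_\theta D-C\beta\log\log D$ is achievable whenever $D\ge D_0$.

The first value is at least $1/40$, so the exponent of [4] is always improved.

The mechanism is easiest to see in units where the target accuracy is one. A difference of two loss values can be estimated by integrating gradients along a path. Measuring an edge of length $r$, at points with excess loss $h$, costs regret about $r^2h$. Long measurements along the valley of the loss are therefore expensive, and short ones across it are cheap. The policy reuses the long measurements and repeats the short ones.

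### 3.2 Minimax lower bounds

The proof of the second theorem is in Appendix C.

**Theorem 3.2 (Lower bound).** Let $\bar\gamma=\min\{d,\ 2p,\ (\log_\theta D)_++8\beta\}$. For some constant $C$, all $V\le1/C$ and all $T\ge V^{-C}$,
$$\mathfrak M(T,V)\ge\widetilde\Omega\big(TV^{p/(3p+d-\bar\gamma)}\big).$$

The number $3/2$ has the same origin in both theorems. Suppose that the domain has width $R$, and that a step of length $R/\sqrt h$ in some direction raises the loss by $h$. Measuring that step costs $R^2$, as much as a fresh measurement along the valley. There is room for $\sqrt h$ such steps, and together they raise the loss by $h^{3/2}$. One direction thus serves the adversary from level $h$ to level $h^{3/2}$, after which another is needed.

### 3.3 The effective dimension

**Corollary 3.3.** There are absolute constants $c,C>0$ such that, for all $d$, $p$ and $q$,
$$c\,\beta\log(1+D)\le\gamma^\star(d,p)\le C\,\beta\log(1+D).$$
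Furthermore, $\gamma^\star(d,p)=(1+o(1))\log_\theta D$ as $D\to\infty$, uniformly in $d$ and $p$.

*Proof.* Combine the theorems with $\beta\le1/\ln\theta\le5\beta$. For $D\le1$, use $\min\{d,2p\}\le3dp/(d+p)=3\beta D$. ∎

The main cases are as follows.

| Regime | $\gamma^\star(d,p)$ |
|---|---|
| $1\ll d\ll p$ | $(1+o(1))\log_{3/2}d$ |
| $d=jp\to\infty$, with $j$ a fixed integer | $(j+1+o(1))\log_{3/2}d$ |
| $p\ll d\ll p^2$ | $(1+o(1))\,(d/p)\log_{3/2}(p^2/d)$ |
| $d\ge p^2$ | $\Theta(p)$ |

## 4 Conclusion

For convex losses under $L_{p,q}$ variation, the dimension in the exponent of [4] can always be reduced. We determined the order of the reduction for all parameters, and its leading term when $1\ll d\ll p^2$.

**Future work and extensions.** We do not compute $\gamma^\star$ exactly at a given pair $(d,p)$: for large $D$, our bounds differ by $O(\beta\log\log D)$. The policy needs to know $V$, and we make no claim about its running time or the size of its dimension-dependent constants. Removing these limitations remains open.

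# Appendix

## A Outline of proofs and assumptions

Appendix B constructs the policy and counts the values it must store. Appendix C constructs the hard sequences. Both counts reduce to sums of the *ramps*
$$\chi_a(x)=\min\{(x-a)_+,\ a/2\}.$$
Appendix D analyzes these sums and supplies the other technical lemmas.

### A.1 Rescaling

Up to constants, we may assume that $\mathcal X$ has diameter at most one and contains the origin in its interior. For large $R$, replace $\mathcal X$ by $R\mathcal X$ and $f_t$ by $Rf_t(\cdot/R)$. Gradients are unchanged, regret is multiplied by $R$, and $L_p$ distances are multiplied by $R^\beta$.

A rescaled variation of $R^{\gamma/p-2}$ per round then corresponds to $1/R=V^{p/(3p+d-\gamma)}$. At this variation, we must prove that the rescaled regret is $\widetilde O(T)$ for Theorem 3.1 and $\widetilde\Omega(T)$ for Theorem 3.2. We use the rescaled units from now on.

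The *level* of $x$ under a loss $f$ is $\lambda(x)=f(x)-\min f$. Write $K(h)=\{\lambda\le h\}$. Convexity gives
$$\lambda\big(o+\vartheta(x-o)\big)\le\lambda(o)+\vartheta\lambda(x),\qquad0\le\vartheta\le1.\tag{A.1}$$
Contracting $\mathcal X$ about a minimizer shows that $K(1)$ contains a ball of radius $\gtrsim1$.

We use John's theorem [7]: a compact convex set contains an ellipsoid whose $d$-fold dilation about its center contains the set. We also use that projected online gradient descent has regret $O(R\sqrt n)$ over $n$ rounds against a fixed point [14]. With noisy gradients this holds in expectation, and with high probability up to a logarithm.

## B Proofs of the regret upper bounds

**Proposition B.1.** Let $k,J_*\ge1$ be integers, let $\gamma>0$, and put $\varepsilon=10J_*\gamma\beta/d$. Suppose that $\gamma\le(1-\varepsilon)k$ and that either

(a) $k-1\le2\beta/3$, or

(b) $J_*>162k\theta^k/\beta$.

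Then $\gamma$ is achievable.

*Proof of Theorem 3.1.* For the first claim, take $J_*=1$ and $k=1+\lfloor2\beta/3\rfloor$. Then $\varepsilon\le1/2$ and $\gamma\le k/2$.

For the second, put $L=\ln D$ and take
$$k=\lfloor\log_\theta(D/L^4)\rfloor,\qquad J_*=1+\lfloor162k\theta^k/\beta\rfloor,\qquad\gamma=(1-1/L)k .$$
Since $k\le5\beta L$, we have $J_*\le1+810D/L^3$. Hence $\varepsilon\le50LJ_*/D\le1/L$ for large $D$. Finally, $\gamma\ge\log_\theta D-C\beta\log L$. ∎

The rest of this appendix proves the proposition. Set
$$\Lambda=R^{\gamma/p},\qquad r_j=R\Lambda^{-j},\qquad h_j=90\Lambda^{2j+3}.$$
Since $\varepsilon<1$ and $d/\beta\le p$,
$$\Lambda^{10J_*}\le R^\varepsilon,\qquad h_{J_*}\lesssim R^{1/2},\qquad h_{J_*}^\beta\lesssim R^{d/(2p)}.\tag{B.1}$$

### B.1 Periods and coarse measurements

Divide time into $\Pi$ *periods* of $m=\lceil R^2/\Lambda\rceil$ rounds. The total variation $\mathcal V=\sum_t\|f_{t+1}-f_t\|_p$ is $O(\Pi)$. Each period begins with an exploration phase that outputs a *suggestion*. The remaining rounds are described in Section B.5.

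Within a period, $f,\lambda,K$ refer to its first loss, and $\omega=1+\max_t\|f_t-f\|_\infty$. Lemma D.1(i) gives $\sum_{\rm periods}\omega\lesssim\Pi$. Call a period *calm* if $\omega\le\Lambda^3$. Only $O(\Pi/\Lambda^3)$ periods are not calm. The policy does not need to recognize them.

The concentration bounds in this subsection can be made to fail with probability $R^{-C}$ for any constant $C$. Stored measurements will be erased every $\mathrm{poly}(R)$ rounds, so failures contribute negligibly to all expectations. We omit them.

Exploration starts with $\widetilde O(R^2/\Lambda^2)$ steps of stochastic gradient descent. The average level of the iterates is at most $\Lambda+2\omega$, so their mean $\bar x$ satisfies
$$\lambda(\bar x)\le\Lambda+2\omega.\tag{B.2}$$

A *test* of a point $x$ runs through the values $s=2^i\Lambda$, from the first one above $R$ down to $\Lambda$. At stage $s$, it samples $\widetilde O(R^2/s^2)$ uniform points of $[\bar x,x]$ and averages $\langle g_t,x-\bar x\rangle$. This estimates $f(x)-f(\bar x)$ within $s/16+2\omega$. The test returns the estimate $\hat\lambda(x)$ as soon as it is at least $s$, or when $s=\Lambda$. Therefore
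$$|\hat\lambda(x)-(f(x)-f(\bar x))|\le\tfrac18\max\{\Lambda,\lambda(x)\}+3\omega.\tag{B.3}$$
Stage $s$ is reached only if $\lambda(x)\lesssim s+\omega$. Thus a test takes $\widetilde O(R^2/\Lambda^2)$ rounds and has regret $\widetilde O(m\omega)$. The same bounds hold for the initial descent.

### B.2 The reachable set and its profile

Let $P_{-1}=\{\bar x\}$. For $j=0,\dots,J_*+1$, run the search of Lemma D.2 on $S=\mathcal X\cap(P_{j-1}+B(r_j))$, with $I=O(\log R)$ and with tests as answers. Let $P_j$ be the convex hull of $P_{j-1}$ and the queried points with $\hat\lambda\le\frac23h_j$.

In every period, $P_{j-1}\subseteq P_j\subseteq P_{j-1}+B(r_j)$, and $\lambda\lesssim h_j+\omega$ on $P_j$.

**Lemma B.2.** In a calm period, there are points $o_j\in P_j$ and a constant $C_1$ such that
$$P_j\subseteq K(h_j)\cap\big(P_{j-1}+B(r_j)\big)\subseteq o_j+C_1(P_j-o_j).$$

*Proof.* By (B.2) and (B.3), the threshold accepts every queried point of $K(h_j/3)$ and accepts only points of $K(h_j)$. This gives the first inclusion.

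Put $g=\lambda-\min_S\lambda$. Since $\min_S\lambda\le3\Lambda^3$, the error in (B.3) is at most $\frac14\max\{g,27\Lambda^3\}$. The set $S\cap K(h_j/3)$ is a sublevel set of $g$ at height at least $27\Lambda^3$. It contains $\bar x+(\mathcal X-\bar x)/R$, so its volume is $\gtrsim1$. By Lemma D.2, $P_j$ has at least half its volume.

By (A.1), contracting $S\cap K(h_j)$ about $\bar x$ by $1/4$ maps it into $S\cap K(h_j/3)$. Hence $\operatorname{vol}P_j\gtrsim\operatorname{vol}(S\cap K(h_j))$. Now apply (D.1). ∎

Let $n_j$ be the number of semi-axes of length at least $r_j$ in the John ellipsoid of $P_{J_*+1}$. The *profile* of the period is $(n_0,\dots,n_{J_*+2})$. There are $O(1)$ possible profiles. For $1\le J\le J_*$, define
$$j(s)=\Big\lceil\frac{s+2J}3\Big\rceil,\qquad F(J)=\sum_{j<J}n_j,\qquad e(J)=\sum_{s=0}^{J+1}n_{j(s)+1}-F(J).$$

**Lemma B.3.**

(i) If the period is calm and $n_{J_*+2}\ge k$, then $\operatorname{vol}K(1)\ge c_0\Lambda^p$ for a constant $c_0>0$.

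(ii) If $n_{J_*+2}<k$, then $e(J)\le2\beta J$ for some $1\le J\le J_*$.

*Proof.* (i) Contract $P_{J_*+1}$ about a minimizer by $1/h_{J_*+1}$. This shows that $K(1)$ contains a $k$-dimensional ball of radius $\gtrsim R\Lambda^{-3J_*-7}\ge R^{1-\varepsilon}$. It also contains a full-dimensional ball of radius $\gtrsim1$. Its volume is therefore $\gtrsim R^{(1-\varepsilon)k}\ge\Lambda^p$.

(ii) In case (a), $e(1)\le3(k-1)\le2\beta$.

In case (b), put $a_i=\min\{j:n_j\ge i\}$ for $1\le i\le n_{J_*+2}$. Extend $F$ to real arguments by $F(x)=\sum_i(x-a_i)_+$, and let $\Phi=\sum_i\chi_{a_i}$. The values $j(s)$ lie between $\lceil2J/3\rceil$ and $J+1$, and each occurs at most three times. Hence
$$e(J)\le2F(J)-3F(2J/3)+9k=2\Phi(J)+9k .$$
Suppose that no $J$ works. Since $\Phi$ is $k$-Lipschitz, $\Phi(x)\ge\beta x-6k$ on $[0,J_*]$. Rescale $x$ and the $a_i$ by $6k/\beta$. Lemma D.4(ii) then gives $J_*\beta/(6k)\le27\theta^k$, contradicting (b). ∎

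If $n_{J_*+2}\ge k$, the policy suggests $\bar x$. Otherwise, it takes the least $J$ from (ii) and continues as follows.

### B.3 Anchors and refined measurements

Each profile has its own table, which is erased at the start of each of its *epochs*. These are fixed groups of $\lceil h_J^\beta/\Lambda\rceil$ consecutive periods. An epoch is *good* if its variation $v_e$ is at most $h_J^\beta$. Bad epochs cover $O(\Pi/\Lambda)$ periods.

**Keys.** Put $\tau=\Lambda^{-2}$ and $U(x)=(1-\tau)x+\tau P_J$. Since $P_{J_*+1}\subseteq P_J+B(2r_{J+1})$,
$$\operatorname{vol}\big(U(x)+B(r_{J+2})\big)=\tau^d\operatorname{vol}\big(P_J+B(r_J)\big)\gtrsim r_{J+2}^d\Lambda^{F(J)}.$$
Before play, draw for each profile a set $Z$ of independent uniform points in $\mathcal X+B(R)$, with $\widetilde O(r_{J+2}^{-d}\Lambda^{-F(J)})$ points per unit volume.

The $\varepsilon$-net theorem [6] states that, for a class of bounded VC dimension, $O(\epsilon^{-1}\log(R/\epsilon))$ samples meet all members of probability at least $\epsilon$, with probability at least $1-1/R$. Apply it to ellipsoids. By John's theorem, $Z$ then meets every set $U(x)+B(r_{J+2})$. The exceptional event contributes $O(T)$ to the expected regret.

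Choose a *key* $\zeta_x\in Z$ and a point $u_x\in U(x)$ within distance $r_{J+2}$ of each other. If this key is new in the table, record $u_x$ as its *anchor*. Write $z_x$ for the recorded anchor. Then $\|u_x-z_x\|\le2r_{J+2}$.

For $Y$ uniform on $\mathcal X$, define the local average $\mathsf Sf(z)=\mathbb Ef(z+R^{-1/2}(Y-z))$. Let $f^0$ be the first loss of the epoch. In a good epoch, Hölder's inequality and (B.1) give
$$|\mathsf Sf_t(z)-\mathsf Sf^0(z)|\lesssim R^{-d/(2p)}h_J^\beta\lesssim1.\tag{B.4}$$

**Measuring a route.** Consider a path with $l=O(1)$ edge vectors $\Delta_i$, each assigned a nominal level $\mathsf h_i\ge\Lambda$. Repeat the following for $\lceil R^2/\Lambda^2\rceil$ rounds. With probability $\pi_i=\Lambda/(l\mathsf h_i)$, query a uniform point of edge $i$ and record $\langle g_t,\Delta_i\rangle/\pi_i$. With the remaining probability, query $\bar x$ and record zero.

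Each record is conditionally unbiased for the difference of $f_t$ between the two ends. The average of the records has variance
$$\lesssim\frac\Lambda{R^2}\sum_i\|\Delta_i\|^2\mathsf h_i.\tag{B.5}$$

Write $u_x=(1-\tau)x+\tau y_J$ with $y_J\in P_J$. Successively choose $y_{j-1}\in P_{j-1}$ within $r_j$ of $y_j$. The *route of $x$* has three parts.

- It starts at $x$ and visits $(1-\tau)x+\tau y_j$ for $j=0,\dots,J$. Edge $j$ has length at most $\tau r_j$ and nominal level $h_j$.
- It goes from $u_x$ to $z_x$, at nominal level $h_J$.
- It ends at $z_x+R^{-1/2}(Y-z_x)$, at nominal level $R^{1/2}$, with $Y$ redrawn in every round.

By (B.1) and (B.5), its measurement $M(x)$ estimates $\mathsf Sf(z_x)-f(x)$ with variance $O(1)$ and bias $O(\omega)$.

Also measure the *long route* formed by the reversed route of $\bar x$, the edge $[\bar x,x]$ at nominal level $\Lambda$, and the route of $x$. This measurement has variance $O(\Lambda^2)$. In a good epoch, (B.4) shows that its mean is $\mathsf Sf^0(z_x)-\mathsf Sf^0(z_{\bar x})+O(1)$.

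Feed it to the table's least-squares estimator from Lemma D.3. The unknown coordinate for a key with anchor $z$ is $\mathsf Sf^0(z)-\min f^0$. With $w$ the updated estimate, set
$$\tilde\lambda(x)=w(\zeta_x)-w(\zeta_{\bar x})-M(x)+M(\bar x).$$

**The suggestion.** Run Lemma D.2 once more, now on $\mathcal X$. Test each query $x$.

- If $\hat\lambda(x)>2\Lambda$, answer $\hat\lambda(x)$.
- Otherwise, call $x$ *fine* and answer the projection of $\tilde\lambda(x)$ onto $[\hat\lambda(x)-\Lambda,\hat\lambda(x)+\Lambda]$.

Suggest the query $\hat s$ with the smallest answer.

Let $E$ be the largest error of $\tilde\lambda(x)$ as an estimate of $f(x)-f(\bar x)$ over the fine queries. By (B.2) and (B.3), a fine query has $\lambda(x)\le\frac87(3\Lambda+5\omega)$. Its target is therefore within $O(\omega)$ of the projection interval, and its answer has error $O(\omega+\min\{\Lambda,E\})$.

Any other answer has error at most $\frac14\max\{\lambda(x),24\omega\}$. To see this when $\lambda(x)<\Lambda$, note that $\hat\lambda(x)>2\Lambda$ then forces $\Lambda<4\omega$.

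Lemma D.2 thus applies with some $1\le a\lesssim\omega+\min\{\Lambda,E\}$, and some query lies in $K(a)$. Comparing its answer with that of $\hat s$ gives
$$\lambda(\hat s)\le2a\lesssim\omega+\min\{\Lambda,E\}.\tag{B.6}$$

**The cost of exploration.** There are $\widetilde O(1)$ tests and routes per period. They take $\widetilde O(R^2/\Lambda^2)<m$ rounds for large $R$.

By Lemma D.1(i), an anchor has level $\lesssim h_J(1+v_e/h_J^\beta)$ throughout its epoch. Every edge not incident to an anchor has level $\lesssim\mathsf h_i+\omega$. A route therefore has expected regret $\lesssim m(\omega+v_e/h_J^\beta)$. The quantities $v_e/h_J^\beta$ sum to $O(\mathcal V)$ over periods. Hence exploration has total regret $\widetilde O(T)$.

### B.4 Counting the keys

**Lemma B.4.** In a good epoch of a given profile, the expected number of keys used in calm periods is $\widetilde O(\Lambda^{e(J)})$.

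*Proof.* By Lemma D.1(i), the losses in the epoch are uniformly within $O(h_J)$ of $f^0$. There is therefore a sublevel set $K^0$ of $f^0$ such that $K(h_J)\subseteq K^0\subseteq K(C_2h_J)$ in every period of the epoch. Define
$$W=\Big\{y\in K^0:\ \mathcal N\big(K^0\cap B(y,2r_s),\,r_{s+1}\big)\le C_3\Lambda^{n_{j(s)+1}}\text{ for }0\le s\le J+1\Big\}.$$
Refining a cover one scale at a time gives
$$\mathcal N(W,r_{J+2})\lesssim\Lambda^{\sum_sn_{j(s)+1}}=\Lambda^{e(J)+F(J)}.$$
The set $W$ is deterministic. Hence $W+B(r_{J+2})$ contains $\widetilde O(\Lambda^{e(J)})$ points of $Z$ in expectation.

It remains to show, for a suitable constant $C_3$, that $U(x)\subseteq W$ in every calm period with this profile. Here $x$ is fine or equals $\bar x$, so $x\in K(h_0)$.

Take $y=(1-\tau)x+\tau y_J\in U(x)$, which lies in $K(h_J)$. Fix $s$ and let $j=j(s)$. Then $j\ge\max\{s,1\}$ and $s-j+2J\le2j$. Let $\mathcal H$ be the contraction about $o_0$ with ratio $c\Lambda^{s-j}$, for a small constant $c$. By (A.1), the level on $\mathcal H(K^0)$ is at most $h_0+cC_2h_j\le h_j$.

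Lemma B.2 gives $\mathcal H(x)\in P_0$. Also $y_J\in P_{j-1}+B(2r_j)$, so $\mathcal H(y)\in P_{j-1}+B(2cr_j)$. The map $\mathcal H$ turns radius $2r_s$ into radius $2cr_j$. Consequently,
$$\mathcal H\big(K^0\cap B(y,2r_s)\big)\subseteq K(h_j)\cap\big(P_{j-1}+B(r_j)\big)\subseteq o_j+C_1(P_j-o_j).$$
The image has diameter $O(r_j)$, and $P_j\subseteq P_{J_*+1}$. It therefore fits in a box with $n_{j+1}$ sides of length $O(r_j)$ and all other sides of length $O(r_{j+1})$. Cover this box by $O(\Lambda^{n_{j+1}})$ balls of radius $cr_{j+1}$. Undoing $\mathcal H$ shows that $y\in W$. ∎

### B.5 Concluding the bound

An epoch has at least $h_J^\beta/\Lambda\ge\Lambda^{2\beta J+2}\ge\Lambda^{e(J)+2}$ periods. Each period that is not calm adds only $\widetilde O(1)$ keys. By Lemma B.4, the expected number of keys over all good epochs is $\widetilde O(\Pi/\Lambda^2)$.

Lemma D.3 now bounds the total expected squared least-squares error in those epochs by $\widetilde O(\Pi)$. Add the errors of the measurements $M$, and charge $\Lambda$ to each period of a bad epoch. This gives
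$$\mathbb E\sum_{\rm periods}\big(\omega+\min\{\Lambda,E\}\big)\le\widetilde O(\Pi),\tag{B.7}$$
where $E=0$ in periods without fine queries.

Finally, group the periods into *blocks* of $\lceil\Lambda\rceil$, so that a block has $\Theta(R^2)$ rounds. Outside exploration, play $x_t=y_t+\pi_t\hat s$. The pair $(y_t/R,\pi_t)$ is chosen by online gradient descent, restarted in each block, subject to
$$0\le\pi\le1,\qquad y\in(1-\pi)\mathcal X.$$
These constraints are convex, and $(Rg_t,\langle g_t,\hat s\rangle)$ is an unbiased subgradient. Up to $O(R^2)$ expected regret per block, this competes both with every fixed point and with always following the suggestion.

Call a block *wide* if one of its losses has $\operatorname{vol}K(1)\ge c_0\Lambda^p$. This property is deterministic. In a wide block with variation $v$, Lemma D.1(ii) supplies a fixed point whose level is always $O(1+v/\Lambda)$. These blocks contribute $O(T+R^2\mathcal V/\Lambda)=O(T)$.

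In any other block, Lemma B.3(i) shows that every calm period produces a suggestion satisfying (B.6). In a period that is not calm, the suggestion has level $O(\omega)$, by (B.2) or (B.6). By (B.7), these blocks contribute $\widetilde O(m\Pi)=\widetilde O(T)$.

Incomplete epochs and blocks are absorbed when $T\ge R^C$. This proves Proposition B.1. ∎

## C Minimax lower bounds

We bound the variation in every round, so the constructions apply to all $q$. After changing the scale by a constant, $\mathcal X$ contains $[-3R,3R]^d$ and has diameter $O(R)$.

We use Assouad's argument [13] in the following form. Suppose that two instances satisfy $\lambda_t+\lambda_t'\ge c$ everywhere in round $t$. Their expected regrets in that round then sum to at least $c(1-\mathrm{TV})$, where $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ compares the laws of the transcripts. By the Gaussian chain rule,
$$\mathrm{KL}=\frac1{2\sigma^2}\sum_t\mathbb E\|\nabla f_t(x_t)-\nabla f_t'(x_t)\|^2.\tag{C.1}$$

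### C.1 Two elementary instances

For $\gamma=d$, follow [2] and use the losses $\pm\langle e_1,x\rangle/R$ with independent signs. Hold each sign for $cR^2$ rounds, then interpolate linearly to the next over $cR^2$ rounds. The variation per round is $O(R^{d/p-2})$. Flipping one sign gives KL divergence $O(c)$, so the regret is $\Omega(T)$ for small $c$.

For $\gamma=2p$, use $\max\{\frac12\|x\pm e_1\|,\|x\|-2\}$ with a fresh sign in each round. The two losses agree outside $B(5)$, so the variation is $O(1)$. Their levels sum to at least one, so the regret is $\Omega(T)$.

It remains to treat $\gamma=(\log_\theta D)_++8\beta$. We may assume that this is below both $d$ and $2p$. In particular, $\mu:=\beta/p\le1/3$.

### C.2 A hierarchy of cells

Define $\ell$ by $R=\ell^{1+\mu}$, and put $a_*=2d/(3p\beta)<2/3$. Write a point as $(Rs,z)$ with $s\in\mathbb R$ and $z\in\mathbb R^{d-1}$. Assign each coordinate of $z$ a barrier height $H_j$:

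- $\lceil3\beta\rceil$ coordinates have $H_j=1$.
- One coordinate has $H_j=\ell^{a}$ for each $a=2\mu\theta^i<a_*$ with integer $i\ge0$.
- All remaining coordinates are *thin* and have $H_j=\ell^{2/3}$.

Let $k$ count the coordinates of the first two kinds. Since $a_*/(2\mu)=D/3$,
$$k+1+2\beta\le(\log_\theta D)_++8\beta<d.\tag{C.2}$$
Thus there are enough coordinates. Define
$$u_j=\frac\ell{\sqrt{H_j}},\qquad\rho(z)=\sum_j\Big(\frac{z_j^2}{u_j^2}+H_j\frac{|z_j|}{u_j}\Big).$$
Since $u_j\ge\ell^{2/3}$ and $\mu\le1/3$, the function $\rho$ is $O(1)$-Lipschitz on $B(O(R))$.

Let $I=\lfloor a_*\log_2\ell\rfloor$. For $0\le i\le I$, let $m_j(i)$ be the largest power of two not exceeding
$$\max\big\{1,\ \min\{2^{i/2},\ 2^i/H_j,\ R/u_j\}\big\}.$$
The *cells* are the points $c$ with $c_j\in\{0,u_j,\dots,(m_j(I)-1)u_j\}$. In thin coordinates, $c_j=0$.

Obtain $c^{(i)}$ by rounding each $c_j$ down to a multiple of $m_j(i)u_j$. Cells with the same $c^{(i)}$ form an *$i$-box*. The boxes are nested, and $c^{(0)}=c$. Two cells in one $i$-box satisfy
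$$\rho(c-c')\le2d\,2^i.\tag{C.3}$$

Let $N_i=\prod_jm_j(i)$ be the size of an $i$-box, and let $N=N_I$. Write $2^i=\ell^x$. By Lemma D.4(i), $N_i$ is at least a constant times $\ell$ raised to the power
$$3\beta\min\{x/2,\mu\}+\big(\beta x-\tfrac52\beta\mu\big)_+\ \ge\ \beta x .$$
Therefore
$$N_i\gtrsim2^{i\beta},\qquad N\gtrsim\ell^{2d/(3p)}.\tag{C.4}$$

### C.3 Convex wells that move locally

Put $L=8d(I+1)$ and define
$$\Psi_c(z)=\max_{0\le i\le I}\big\{(i+1)\rho(z-c^{(i)})-L(2^i-1)\big\}.$$
This function is $\widetilde O(1)$-Lipschitz on the domain. It remains convex after subtracting $\sum_jz_j^2/u_j^2$.

**Lemma C.1.** We have $\rho(z-c)\le\Psi_c(z)\le2(I+1)\rho(z-c)$. If $c,c'$ share an $i$-box, then $\Psi_c=\Psi_{c'}$ outside a set of the form $\{\rho(z-c)\le\widetilde O(2^i)\}$.

*Proof.* For $\epsilon>0$, we have $\rho(z+z')\le(1+\epsilon)\rho(z)+(1+1/\epsilon)\rho(z')$. The lower bound on $\Psi_c$ is its term $i=0$. The upper bound follows from $\epsilon=1$ and (C.3).

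The terms of index at least $i$ agree for $c$ and $c'$. Taking $\epsilon=1/(2I)$, every term of smaller index is at most $(i+\frac12)\rho(z-c^{(i)})+\widetilde O(2^i)$. Such a term is dominated by term $i$ unless $\rho(z-c^{(i)})\le\widetilde O(2^i)$. ∎

### C.4 The loss sequence and its variation

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Define bumps with disjoint interiors of supports by
$$\phi_c(s,z)=s\,\psi(s/4)\prod_j\psi\big((z_j-c_j)/u_j\big).$$
For $\Theta\ge0$, put $A_{c,\Theta}=\Psi_c+\max\{\Psi_c,\Theta(3-s)_+\}$. Our losses have the form
$$f=A+s^2+\eta\sum_c\varsigma_c\phi_c,\qquad|\varsigma_c|\le1,$$
where $A$ is a convex combination of functions $A_{c,\Theta}$. In the coordinates $(s,z_j/u_j)$, the last sum has bounded Hessian. Hence $f$ is convex for a small constant $\eta\le1/2$.

A *tour* visits all cells cyclically, with each box visited consecutively. At its start, the vector $\varsigma$ is interpolated to a fresh uniform sign vector. At each cell $c$, we *hold* $A=A_{c,0}$ for $n=\lceil\kappa\ell^2\rceil$ rounds, where $\kappa$ is a small constant. We pass to the next cell $c'$ by interpolating linearly along
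$$A_{c,0}\to A_{c,\Theta}\to A_{c',\Theta}\to A_{c',0},\qquad\Theta=2\Psi_{c'}(c).$$
The term containing $\Theta$ keeps the region between cells costly while the well moves.

Suppose that the smallest box containing $c$ and $c'$ is an $i$-box. Then $\Theta=\widetilde O(2^i)$. By Lemma C.1, each of the three changes has height $\widetilde O(2^i)$ and is supported where $\rho(z-c)\le\widetilde O(2^i)$. There, each thin coordinate is $\widetilde O(2^i)$. The $L_p$ length of the move is thus $\widetilde O(R^{(k+1)/p}2^{i\beta})$.

A tour has at most $N/N_{i-1}$ such moves. Renewing the signs has $L_p$ length $O(R^{(k+1)/p}\ell^{2d/(3p)})$. By (C.4), the whole tour has length $\widetilde O(NR^{(k+1)/p})$.

We can therefore complete all interpolations in $Nn$ rounds, with variation per round at most
$$\widetilde O\big(R^{(k+1)/p}\ell^{-2}\big)\le\widetilde O\big(R^{(k+1+2\beta)/p-2}\big).\tag{C.5}$$

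### C.5 From information to regret

**Lemma C.2.** In every round and for every cell $c''$,
$$\|\nabla\phi_{c''}(x)\|^2\lesssim\frac{1+\lambda_t(x)}{\ell^2}.$$

*Proof.* Let $\rho_*(z)=\min_c\rho(z-c)$. The derivative in the first coordinate is $O(1/R)$. The derivative in $z_j$ is $O(\sqrt{H_j}/\ell)$. The latter vanishes unless $z_j$ is at distance at least $u_j/4$ from $u_j\mathbb Z$, in which case $\rho_*(z)\ge H_j/4$. Hence the squared gradient is $\lesssim(1+\rho_*)/\ell^2$, and it vanishes for $|s|>2$.

Since $f-A=O(1)$, it suffices to prove $A-\min A\ge\rho_*$ for $|s|\le2$. During the middle interpolation, $A(3,c)\le\Theta$, while $A\ge\rho_*+\Theta$ for $|s|\le2$. At all other times, $\min A=0$ and $A\ge\rho_*$. ∎

*Proof of Theorem 3.2.* Consider two instances that differ only in the sign of cell $c$ in one tour. While that cell is held, each loss has minimum at most $-\eta^2/4$, as seen at $z=c$ and $s=\mp\eta/2$.

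The average of the two losses is nonnegative. Indeed, the other bumps contribute at least $-2\eta$, and only at points where $2\Psi_c\ge1$. Therefore $\lambda_t+\lambda_t'\ge\eta^2/2$ everywhere during the hold.

Let $G=\widetilde O(1)$, with $G\ge1$, bound the Lipschitz constants. We present the losses $f_t/G$ to the learner. This only decreases the variation and the KL divergences. We continue to measure regret with $f_t$.

For $T\ge R^C$, the complete tours contain $B\gtrsim T/n$ independent signs. If some choice of signs has expected regret above $T$, we are done. Otherwise, sum (C.1) over all single sign flips. At any time and point, at most two signs affect the gradient. Lemma C.2 therefore bounds the sum by
$$O(T/\ell^2)=O(\kappa B).$$
For small $\kappa$, the average total variation distance is at most $1/2$. Assouad's argument then gives average regret $\gtrsim Bn\gtrsim T$.

Dividing by $G$ leaves $\widetilde\Omega(T)$. Equations (C.2) and (C.5), together with the rescaling in Section A.1, complete the proof. ∎

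## D Technical Lemmas

### D.1 Stability in $L_p$

**Lemma D.1.** Let $f,f'$ be convex and 1-Lipschitz, and put $v=\|f-f'\|_p$.

(i) For $0<h\le R$, we have $\|f-f'\|_\infty\lesssim h+vh^{-d/p}$.

(ii) Let $K=K(1)$ be the sublevel set of $f$, with centroid $o$. Then $f'(o)-\min f'\lesssim1+v(\operatorname{vol}K)^{-1/p}$.

*Proof.* (i) The set $x+(h/R)(\mathcal X-x)$ has volume $\gtrsim h^d$. On it, $|f-f'|\ge|f(x)-f'(x)|-2h$. Integrate over this set.

(ii) Subtract $\min f$ from both functions, and put $M=1+v(\operatorname{vol}K)^{-1/p}$. The average of $f'$ on $K$ is at most $M$, so $f'(o)\le M$.

Let $x'$ minimize $f'$. By convexity, the average of $f'$ on $(K+x')/2$ is at most $(M+f'(x'))/2$. Since $f\ge0$, Hölder's inequality shows that this average is at least $-2^dM$. Hence $f'(x')\ge-O(M)$. ∎

### D.2 Finding sublevel sets from rough values

Suppose that $A\subseteq A'$ are convex bodies with $\operatorname{vol}A'\lesssim\operatorname{vol}A$. Let $o$ be the center of the John ellipsoid of $A$. Then
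$$A'\subseteq o+C(A-o).\tag{D.1}$$
To see this, map the ellipsoid to the unit ball. A point of $A'$ at distance $t$ forces $\operatorname{vol}A'\gtrsim t$, so $t=O(1)$.

**Lemma D.2.** Given a convex body $S$ and an integer $I\ge1$, there is an adaptive search that queries a set $Q\subset S$ of $O(I)$ points and has the following property.

Let $g$ be continuous and convex with $\min_Sg=0$. Suppose that, up to a common additive constant, each answer is within $\frac14\max\{a,g(x)\}$ of $g(x)$, for some $a>0$. Then
$$\operatorname{vol}\operatorname{conv}\big(Q\cap\{g\le h\}\big)\ge\tfrac12\operatorname{vol}\{g\le h\}$$
whenever $h\ge a$ and $\operatorname{vol}\{g\le h\}\ge2^{-I}\operatorname{vol}S$. The search does not need to know $a$.

*Proof.* Put $v_i=2^{-i}\operatorname{vol}S$ and $S_0=S$. At step $i\le I$, we have a convex body $S_i\subseteq S$ of volume $O(v_i)$. In John position, query a grid of $O(1)$ points in $S_i$. Choose it so fine that the grid points of any convex subset of volume at least $2^{-d}v_{i+1}$ span at least half that subset's volume. This is possible because such subsets contain balls of radius $\gtrsim1$ in that position.

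Sort the grid by the answers. Let $A$ be the convex hull of the shortest prefix that spans volume at least $2^{-d-1}v_{i+1}$. Stop if there is no such prefix or if $\operatorname{vol}A>v_{i+1}$. Otherwise, let $S_{i+1}$ be the intersection of $S$ with the dilation of $A$ in (D.1), for volume ratio $2^{d+1}$.

We claim that if $\operatorname{vol}\{g\le a\}\le v_i$, then step $i$ is reached and $S_i$ contains the sublevel set of volume $v_i$. That set exists because sublevel volumes are continuous at positive heights.

For the induction step, let $\{g\le h\}$, with $h\ge a$, have volume $v_{i+1}$. By (A.1), the set $\{g\le h/2\}$ has volume at least $2^{-d}v_{i+1}$. Its grid points precede all points with $g>h$. Thus $A$ exists and lies in $\{g\le h\}$, and (D.1) proves the claim.

For the conclusion, use the step $i$ with $v_{i+1}<\operatorname{vol}\{g\le h\}\le v_i$. ∎

### D.3 Recursive least squares

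**Lemma D.3.** Suppose that we observe $y_i=\langle\phi_i,w^\star\rangle+b_i+\xi_i$ up to a stopping time $n\le\mathrm{poly}(R)$. Assume that:

- Each $\phi_i$ is a difference of two coordinate vectors, $\|w^\star\|_\infty\le R$, and $|b_i|\lesssim1$.
- The quantities $\phi_i$, $b_i$ and $\langle\phi_i,w^\star\rangle$ are determined before observation $i$.
- The noise $\xi_i$ is conditionally centered, with conditional variance $O(\Lambda^2)$.

Put $\Sigma_i=R^{-2}I+\sum_{l\le i}\phi_l\phi_l^\top$ and $w_i=\Sigma_i^{-1}\sum_{l\le i}\phi_ly_l$. If $N$ coordinates are used, then
$$\mathbb E\sum_{i\le n}\langle\phi_i,w_i-w^\star\rangle^2\le\widetilde O\big(\mathbb En+\Lambda^2\,\mathbb EN\big).$$

*Proof.* Set the unused coordinates of $w^\star$ to zero. Let $e_i=w_i-w^\star$ and $\delta_i=\langle\phi_i,e_i\rangle$. The normal equations give $\Sigma_{i-1}(e_i-e_{i-1})=\phi_i(b_i+\xi_i-\delta_i)$. Hence
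$$\|e_i\|_{\Sigma_i}^2\le\|e_{i-1}\|_{\Sigma_{i-1}}^2+2\delta_i(b_i+\xi_i)-\delta_i^2 .$$
Summing yields $\frac12\sum_i\delta_i^2\le N+O(n)+2\sum_i\delta_i\xi_i$.

Now $\delta_i$ equals a predictable term plus $\phi_i^\top\Sigma_i^{-1}\phi_i\,\xi_i$. Moreover,
$$\sum_i\phi_i^\top\Sigma_i^{-1}\phi_i\le\log\det(R^2\Sigma_n)=\widetilde O(N).$$
Taking expectations proves the claim. ∎

### D.4 Sums of ramps

**Lemma D.4.**

(i) For $x\ge0$, we have $\sum_{i\ge0}\chi_{\theta^i}(x)\ge\beta x-\frac54\beta$.

(ii) If $a_1,\dots,a_k\ge0$ and $\sum_i\chi_{a_i}(x)\ge\beta(x-1)$ on $[0,Q]$, then $Q\le27\theta^k$.

*Proof.* (i) First sum over all $i\in\mathbb Z$. At $x=\theta^j$, equation (2.1) shows that the sum equals
$$x\Big(\sum_{i=1}^b(1-\theta^{-i})+\frac12\sum_{i>b}\theta^{-i}\Big)=x\Big(b+\frac{\frac32\theta^{-b}-1}{\theta-1}\Big)=\beta x .$$
The sum is concave between consecutive powers of $\theta$, so it is at least $\beta x$ everywhere. The terms with $i<0$ contribute at most $1/(2(\theta-1))$. This is at most $\frac54\beta$, because (2.1) gives $\frac32\le e^{\beta(\theta-1)}$.

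(ii) We may assume $a_1\le\dots\le a_k\le Q$. Put $a_j=Q$ for $j>k$ and $a_j=0$ for $j\le0$. For $j\ge1$, the hypothesis at $x=a_j$ gives
$$\beta(a_j-1)\le\sum_{i=j-b}^{j-1}(a_j-a_i)+\frac12\sum_{i<j-b}a_i .$$
With $S_j=2\beta+\sum_{i\le j}a_i$, this reads $\alpha S_j+(1-\alpha)S_{j-1}\le\frac32S_{j-b-1}$.

Set $t_j=S_j\theta^{-j}$ and $\pi=\frac23\alpha\theta^{b+1}$. By (2.1), $\pi\in[0,1]$ and $\pi t_j+(1-\pi)t_{j-1}\le t_{j-b-1}$. Thus
$$M_j=\pi t_j+\sum_{i=j-b}^{j-1}t_i$$
is nonincreasing for $j\ge0$. Since $S_{k+b}\ge bQ$ and $\theta^b\le3/2$,
$$\tfrac49b^2Q\theta^{-k}\le M_{k+2b}\le M_0\le3\beta(b+1)\le12b^2 .$$
Hence $Q\le27\theta^k$. ∎
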